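\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Worst-case storage and convergence rate of variably preconditioned methods for symmetric indefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preconditioned steepest descent solves a symmetric positive definite (SPD) system with a fixed amount of storage, even if the preconditioner changes at every step. We ask whether this is possible for a symmetric indefinite matrix $A$. We consider the worst case over SPD preconditioners that may change at each application and approximate $|A|^{-1}$ with condition number at most $\kappa$. The methods considered form linear combinations of preconditioned vectors by arbitrary, possibly adaptive, rules. In this setting, $\frac{\pi}{4}\sqrt{\kappa}+O(1)$ stored vectors are necessary and sufficient for convergence. With fewer vectors, suitable preconditioners prevent any reduction of the error, for a suitable right-hand side and every $A$ with enough eigenvalues of both signs. Sufficiency is shown by an explicit iteration built from moving averages. For unlimited storage, we find the optimal dimension-independent asymptotic convergence factor in closed form. It equals $1-(4+o(1))\exp(-\pi^2\sqrt{\kappa}/4)$ as $\kappa\to\infty$.
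\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Among the iterative methods for a symmetric positive definite (SPD) system $Ax=f$, the preconditioned steepest descent (PSD) iteration
\[
x^{(i+1)}=x^{(i)}+\alpha^{(i)}T_i\,(f-Ax^{(i)})
\]
is the least demanding. It carries one vector from step to step, and it allows the SPD preconditioner $T_i$ to vary, as happens with inner iterations. If every $T_iA$ has spectral condition number at most $\kappa$, then each step reduces the $A$-norm of the error by the factor $(\kappa-1)/(\kappa+1)$. Knyazev and Lashuk~\cite{KL} showed that, under this assumption alone, flexible conjugate gradients can guarantee nothing better, however many directions are stored.

Vecharynski and Knyazev~\cite{VK} asked which method plays the role of PSD when $A$ is symmetric \emph{indefinite}. For a fixed SPD preconditioner, their answer is the PSDI algorithm. It is equivalent to preconditioned MINRES (PMINRES) with restart length two, stores five vectors, and always converges. Their analysis uses the norm defined by the preconditioner, so it does not say whether the tolerance of PSD to variable preconditioning also has an indefinite counterpart. That is the subject of this paper.

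Let $H$ be an SPD matrix with $(H^{-1}A)^2=I$. The main example is $H=|A|$, as in absolute value preconditioning~\cite{VKabs}. Fix $\kappa>1$. We call an SPD matrix $T$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Lambda(TH)\subset[\kappa^{-1/2},\kappa^{1/2}],
\end{equation}
where $\Lambda$ denotes the spectrum. Each application of the preconditioner may use a different admissible matrix, while $H$ stays fixed.

If $A$ is SPD, then $H=A$, and up to scaling this is the setting of~\cite{KL}. For a single matrix $T$, some $H$ satisfies~\eqref{eq:adm} exactly when the moduli of the eigenvalues of $TA$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$; one can take $H=T^{-1/2}|T^{1/2}AT^{1/2}|T^{-1/2}$. This is the setting of~\cite{VK} with symmetric intervals. Thus variability alone, or indefiniteness alone, is handled by a few vectors and a number of steps polynomial in $\kappa$.

We show that their combination behaves very differently. The results concern \emph{flexible methods}, defined in Section~\ref{sec:lower}, which build their iterates from preconditioned vectors. Put
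\begin{equation}\label{eq:m}
m=\frac{\pi}{4\arctan\kappa^{-1/2}}=\frac{\pi}{4}\sqrt{\kappa}+O(\kappa^{-1/2}).
\end{equation}
Our main result, Theorem~\ref{thm:lower}, states that a flexible method storing $s<m-2$ vectors can be made to stagnate forever. This holds for a suitable right-hand side and every $A$ with at least $s+2$ eigenvalues of each sign, however the method computes its coefficients. Hence no recurrence of fixed length has the robustness of PSD.

Theorem~\ref{thm:upper} shows that the bound is sharp up to an additive constant: an explicit iteration with any number $s>m$ of stored vectors converges for all admissible preconditioners. Theorem~\ref{thm:rate} gives the best dimension-independent convergence factor for unlimited storage. In the worst case, each digit of accuracy costs on the order of $\exp(\pi^2\sqrt{\kappa}/4)$ preconditioner applications.

Earlier work on variable preconditioning mostly analyzes particular algorithms. It covers generalized conjugate gradients under a coercivity assumption~\cite{AV}, inexact Chebyshev iteration~\cite{GO}, flexible conjugate gradients~\cite{GY,Notay,KL}, and flexible GMRES~\cite{Saad}. For the last of these, G\"uttel and Nyman recently obtained a sharp bound in terms of the inner residuals~\cite{GN1}, and an Elman-type bound for sufficiently small preconditioning errors~\cite{GN2}. The classical obstruction to short recurrences, due to Faber and Manteuffel~\cite{FM}, concerns optimality for a fixed matrix. The obstruction found here concerns convergence itself. We know of no earlier storage lower bound of this kind. The sources of the tools we use are given along with the proofs.

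Section~\ref{sec:lower} proves the lower bound on storage, and Section~\ref{sec:upper} constructs the matching iteration. Section~\ref{sec:rate} determines the optimal convergence factor. Section~\ref{sec:ex} evaluates the bounds, and Section~\ref{sec:concl} concludes.

\section{Flexible methods with limited storage}\label{sec:lower}

All matrices are real, $A$ is symmetric and nonsingular, $x^*=A^{-1}f$, and the initial guess is zero. A \emph{flexible method} starts from $V_0=\{0\}$ and, at step $k=1,2,\dots$, selects
\begin{equation}\label{eq:flex}
\begin{gathered}
w_k\in\spn\{f\}+AV_{k-1},\qquad z_k=T_kw_k,\\
x_k\in V_{k-1}+\spn\{z_k\},\qquad V_k\subset V_{k-1}+\spn\{z_k\},
\end{gathered}
\end{equation}
where $x_k$ is the approximate solution and $V_k$ is a subspace. The vector $w_k$ may depend in any way on $A$, $H$, $f$ and $T_1,\dots,T_{k-1}$. The choices of $x_k$ and $V_k$ may also depend on $T_k$. The method has \emph{storage} $s$ if $\dim V_k\le s$ for all $k$.

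In PSD, PSDI, PMINRES, flexible conjugate gradients and flexible GMRES, and in their restarted or truncated forms, each stored vector has the form $v$ or $\alpha f+Av$, with $v$ a combination of the $z_j$. It therefore contributes at most one dimension to $V_k$. The definition excludes methods that add unpreconditioned residuals to the iterate or that exploit a block structure of $A$.

The substitutions
\[
A\to H^{-1/2}AH^{-1/2},\quad T\to H^{1/2}TH^{1/2},\quad f\to H^{-1/2}f,\quad x\to H^{1/2}x
\]
preserve~\eqref{eq:flex} and turn the $H$-norm into the Euclidean norm. \emph{In all proofs we therefore assume $H=I$ and $A^2=I$.} We write $v_\pm=(v\pm Av)/2$ for the components of $v$ in the two eigenspaces of $A$, and set
\[
\eta=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1},\qquad
\varepsilon=\frac{1-\eta^2}{1+\eta^2}=\frac{2\sqrt{\kappa}}{\kappa+1}=\sin\frac{\pi}{2m}.
\]
The following lemma is a form of the cone theorem of~\cite[Theorem~2.1]{KL}.

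\begin{lemma}\label{lem:cone}
Let $H=I$. Then $z=Tw$ for some admissible $T$ if and only if $\|z-w\|\le\eta\|z+w\|$. In particular, if $z,w\neq0$ and $\cos\angle(z,w)\ge\varepsilon$, then a positive multiple of $z$ has this form.
\end{lemma}
\begin{proof}
The map $T\mapsto C=(T-I)(T+I)^{-1}$ is a bijection from the admissible matrices onto the symmetric matrices with $\|C\|\le\eta$. The equation $z=Tw$ is equivalent to $C(z+w)=z-w$. This gives necessity, and a scaled Householder reflection $C$ gives sufficiency. For the last claim, scale $z$ so that $\|z\|=\|w\|$. Then $\|z-w\|^2/\|z+w\|^2\le(1-\varepsilon)/(1+\varepsilon)=\eta^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s<m-2$, that is, $\kappa>\cot^2\frac{\pi}{4s+8}$. Suppose that $A$ has at least $s+2$ positive and $s+2$ negative eigenvalues, counted with multiplicity, and that $f\ne0$ satisfies $(f,A^{-1}f)=0$. Then for every flexible method with storage $s$ there are admissible $T_1,T_2,\dots$ such that
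\[
\|x^*-x_k\|_H\ge\|x^*\|_H\qquad\text{for all }k.
\]
\end{theorem}

The preconditioners will keep every $z_k$ orthogonal to $x^*$. To construct them, we represent the stored vectors by functions on $[-1,1]$, so that $x^*$ becomes the constant $1$ and $A$ becomes multiplication by the variable $\xi$. The response to a function $y$ is $\xi y$ minus its mean. By Lemma~\ref{lem:cone}, this response is available unless it is much smaller than $y$.

The storage bound enters through a change of representation at every step. We show that $s$ vectors can always be represented by rational functions of degree $s$, and that for such functions the response is never too small. We begin with the second fact.

\subsection{An inequality for rational functions}

Let $d\mu=d\xi/(\pi\sqrt{1-\xi^2})$ on $[-1,1]$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Given $\tau_1,\dots,\tau_s\in(-1,1)$, put
\begin{equation}\label{eq:Y}
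q(\xi)=\prod_{j=1}^s(1-\tau_j\xi),\qquad
Y_n=\{p/q:\ p\in\mathbb{R}[\xi],\ \deg p\le n\}.
\end{equation}

\begin{lemma}\label{lem:ineq}
For all $y\in Y_s$ and $c\in\mathbb{R}$,
\[
\|\xi y-c\|_\mu\ge\sin\frac{\pi}{2s+4}\,\|y\|_\mu .
\]
\end{lemma}
\begin{proof}
Let $(y,c)$ minimize $\|\xi y-c\|_\mu$ subject to $\|y\|_\mu=1$, and let $\sigma$ be the minimum. Taking $c=0$ shows that $\sigma<1$. Also $\sigma>0$, because $\xi y\equiv c$ forces $c=0$ and $y=0$. The stationarity conditions are
\begin{equation}\label{eq:stat}
\int(\xi y-c)\,d\mu=0,\qquad r:=(\xi^2-\sigma^2)y-c\xi\ \perp\ Y_s .
\end{equation}
We have $r\in Y_{s+2}$ and $r(\pm\sigma)=\mp c\sigma$. Moreover $r\not\equiv0$, since otherwise $c=0$ and $y=0$.

The orthogonal complement of $Y_s$ in $Y_{s+2}$ is given by the Bernstein--Szeg\H{o} construction~\cite[Section~2.6]{Szego}, which we recall. Write $\xi=\cos\theta$, $\zeta=e^{i\theta}$, and $\tau_j=2a_j/(1+a_j^2)$ with $a_j\in(-1,1)$. Set
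\[
Q(\zeta)=\prod_{j=1}^s(1-a_j\zeta),\qquad
B(\zeta)=\frac{\zeta^sQ(1/\zeta)}{Q(\zeta)}=\prod_{j=1}^s\frac{\zeta-a_j}{1-a_j\zeta}.
\]
Then $q$ is a constant multiple of $Q(\zeta)Q(1/\zeta)$.

For $l=1,2$, the function $q\re(\zeta^lB)$ is a multiple of $\re\bigl(\zeta^{s+l}Q(1/\zeta)^2\bigr)$, which is a polynomial in $\xi$ of degree exactly $s+l$. If $\deg p\le s$, then $\zeta^lB\,p/q$ is a multiple of $\zeta^{s+l}p\bigl((\zeta+1/\zeta)/2\bigr)/Q(\zeta)^2$. This function is analytic in the closed unit disc and vanishes at $0$, so its mean over the circle is zero. Hence $\re(\zeta B)$ and $\re(\zeta^2B)$ span the two-dimensional complement, and
\[
r=\re\Psi,\qquad \Psi(\zeta)=(\alpha+\beta\zeta)\,\zeta B(\zeta),
\]
with real $\alpha,\beta$, not both zero.

Let $\sigma=\sin\psi$ with $0<\psi<\pi/2$, and let $\zeta_\pm=e^{i(\pi/2\mp\psi)}$, so that $\re\zeta_\pm=\pm\sigma$. From $r(\sigma)+r(-\sigma)=0$ we see that $\Psi(\zeta_+)+\Psi(\zeta_-)$ has zero real part. For the imaginary part, a direct calculation gives
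\begin{equation}\label{eq:dq}
2(\xi y-c)=\frac{r(\xi)-r(\sigma)}{\xi-\sigma}+\frac{r(\xi)-r(-\sigma)}{\xi+\sigma}.
\end{equation}
Integrate~\eqref{eq:dq} against $\mu$, applying the classical identity
\[
\frac1\pi\int_0^\pi\frac{\cos n\theta-\cos n\theta_0}{\cos\theta-\cos\theta_0}\,d\theta=\frac{\sin n\theta_0}{\sin\theta_0}
\]
termwise to the Taylor series of $\Psi$, whose coefficients are real and decay geometrically. By~\eqref{eq:stat}, the result is $0=\im\bigl(\Psi(\zeta_+)+\Psi(\zeta_-)\bigr)/\cos\psi$. Therefore
\[
\Psi(\zeta_+)=-\Psi(\zeta_-).
\]

Comparing moduli gives $\alpha\beta\sigma=0$. Thus $\Psi$ is a multiple of a Blaschke product with at most $s+2$ zeros, all real. Its argument increases along the arc from $\zeta_+$ through $i$ to $\zeta_-$, and the total increase must be at least $\pi$. A factor with zero $a$, where $\tau=2a/(1+a^2)$, contributes
\[
\int_{\pi/2-\psi}^{\pi/2+\psi}\frac{\sqrt{1-\tau^2}}{1-\tau\cos\theta}\,d\theta
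=2\arctan\bigl(\sqrt{1-\tau^2}\,\tan\psi\bigr)\le2\psi .
\]
Hence $2\psi(s+2)\ge\pi$.
\end{proof}

\subsection{Representation of the stored vectors}

Since $(x^*,Ax^*)=(f,A^{-1}f)=0$, we may scale $f$ so that $\|x^*_\pm\|^2=1/2$. Put $\omega_\pm(\xi)=(1\pm\xi)/2$, so that $\int\omega_\pm\,d\mu=1/2$.

We call a subspace $V$ \emph{shielded} if $V\perp x^*$ and there is a linear map $F:V\to L^2(\mu)$ such that, for both signs and every nonzero $v\in V$,
\begin{equation}\label{eq:shield}
\int\omega_\pm\,Fv\,d\mu=(v_\pm,x^*_\pm),\qquad
D_\pm(v):=\|v_\pm\|^2-\int\omega_\pm\,(Fv)^2\,d\mu>0 .
\end{equation}
The zero subspace is shielded, and so is every subspace of a shielded subspace. The next lemma selects a good map $F$ by maximizing a determinant, in the spirit of maximum entropy extensions.

\begin{lemma}\label{lem:rat}
If $V$ is shielded and $\dim V\le s$, then $F$ can be chosen so that $F(V)\subset Y_s$ for some $\tau_1,\dots,\tau_s\in(-1,1)$ in~\eqref{eq:Y}.
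\end{lemma}
\begin{proof}
We may assume $d=\dim V\ge1$. Take a basis $v_1,\dots,v_d$ and identify $F$ with $\varphi=(Fv_1,\dots,Fv_d)^T\in L^2(\mu;\mathbb{R}^d)$. The forms $D_\pm$ have the matrices
\[
M_\pm(\varphi)=\Gamma_\pm-\int\omega_\pm\,\varphi\varphi^T\,d\mu,
\]
where $\Gamma_\pm$ is the Gram matrix of the vectors $(v_j)_\pm$.

Consider all $\varphi$ that satisfy the equalities in~\eqref{eq:shield} and make both $M_\pm(\varphi)$ positive semidefinite. This set is bounded because $\omega_++\omega_-=1$. On it, define $\Phi=\det M_+\det M_-$. The maps $M_\pm$ are continuous and concave in the semidefinite order, and $\log\det$ is concave and increasing. Hence the sets $\{\Phi\ge c\}$, $c>0$, are closed, convex and bounded, so they are weakly compact. Since $V$ is shielded, $\Phi$ attains a positive maximum.

At a maximizer both $M_\pm$ are positive definite, so only the equality constraints are active. Differentiating $\log\Phi$ gives
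\[
\int\dot\varphi^{\,T}\bigl(\omega_+M_+^{-1}+\omega_-M_-^{-1}\bigr)\varphi\,d\mu=0
\qquad\text{whenever }\int\omega_\pm\,\dot\varphi\,d\mu=0 .
\]
Therefore $(\omega_+M_+^{-1}+\omega_-M_-^{-1})\varphi$ is an affine function of $\xi$.

A change of basis multiplies $\Phi$ by a constant, so we may assume that both $M_\pm$ are diagonal. The $j$th diagonal entry of $\omega_+M_+^{-1}+\omega_-M_-^{-1}$ is then affine and positive on $[-1,1]$. It is thus a multiple of $1-\tau_j\xi$ with $|\tau_j|<1$, and $Fv_j$ is an affine function divided by $1-\tau_j\xi$. It remains to put $\tau_j=0$ for $d<j\le s$.
\end{proof}

\subsection{The stagnating preconditioners}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $V=V_{k-1}$ is shielded. We construct an admissible $T_k$ for which $V+\spn\{z_k\}$ is shielded. By induction, every $x_k$ is then orthogonal to $x^*$, which proves the theorem.

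If $w_k=0$, take $T_k=I$. Otherwise $w_k=Ay$, where $y=\alpha x^*+v\ne0$ and $v\in V$. Choose $F$ as in Lemma~\ref{lem:rat}, and extend it to $W=\spn\{x^*\}\oplus V$ by $Fx^*=1$. Then $Fy\in Y_s$. Put
\[
u=\xi\,Fy-\int\xi\,Fy\,d\mu .
\]

Consider the Hilbert spaces $\mathcal H_\pm=L^2(\omega_\pm\mu)\oplus V\oplus\mathbb{R}$, where the summand $V$ carries the squared norm $D_\pm$. For $y'=\alpha'x^*+v'\in W$, conditions~\eqref{eq:shield} give
\[
\|y'_\pm\|^2=\int\omega_\pm(Fy')^2\,d\mu+D_\pm(v').
\]
Hence $y'_\pm\mapsto(Fy',v',0)$ is a well-defined linear isometry from $W_\pm=\{y'_\pm:y'\in W\}$ into $\mathcal H_\pm$.

For $\delta>0$, let $\hat z_\pm=(u,\pm v,\delta)\in\mathcal H_\pm$. We have $\dim W_\pm\le s+1$, while each eigenspace of $A$ has dimension at least $s+2$. So the corresponding eigenspace contains a vector $z_\pm$ with the same norm as $\hat z_\pm$ and, under the isometry, the same inner products with $W_\pm$. Let $z=z_++z_-$ and
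\[
Z=\|u\|_\mu^2+D_+(v)+D_-(v).
\]
Using $\omega_++\omega_-=1$, $\omega_+-\omega_-=\xi$ and $\int u\,d\mu=0$, we obtain
\begin{gather*}
(z,x^*)=\int u\,d\mu=0,\qquad \|z\|^2=Z+2\delta^2,\\
(z,w_k)=(z_+,y_+)-(z_-,y_-)=\int u\,\xi\,Fy\,d\mu+D_+(v)+D_-(v)=Z .
\end{gather*}

Let $\varepsilon_s=\sin\frac{\pi}{2s+4}$. The assumption $s+2<m$ means that $\varepsilon_s>\varepsilon$. By Lemma~\ref{lem:ineq},
\[
\|w_k\|^2=\|y\|^2=\|Fy\|_\mu^2+D_+(v)+D_-(v)\le Z/\varepsilon_s^2 .
\]
Thus $Z>0$ and $\cos\angle(z,w_k)\ge\varepsilon_s\sqrt{Z/(Z+2\delta^2)}$, which exceeds $\varepsilon$ for small $\delta$. By Lemma~\ref{lem:cone}, there is an admissible $T_k$ such that $z_k=T_kw_k$ is a positive multiple of $z$.

Since $\delta>0$, we have $z\notin V$, and we extend $F$ from $V$ by $Fz=u$. The equalities in~\eqref{eq:shield} hold for $z$ by construction. At a vector $v'+\beta z$ with $v'\in V$, the new forms $D_\pm$ take the values $D_\pm(v'\pm\beta v)+\beta^2\delta^2$. These are positive unless $\beta=0$ and $v'=0$. Hence $V+\spn\{z_k\}$ is shielded.
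\end{proof}

\section{A PSD-like iteration with nearly minimal storage}\label{sec:upper}

As in PSDI, each iteration will apply the preconditioner twice. Given real power series $U(t)=\sum_{l\ge0}U_lt^l$ and $X(t)=\sum_{l\ge1}X_lt^l$, consider the scheme
\begin{equation}\label{eq:filt}
\begin{gathered}
b_i=T_{2i+1}(f-Ax^{(i)}),\qquad a_i=T_{2i+2}\,A\sum_{l=0}^iU_{i-l}\,b_l,\\
x^{(i+1)}=\sum_{l=0}^iX_{i+1-l}\,a_l,\qquad i=0,1,\dots,
\end{gathered}
\end{equation}
with $x^{(0)}=0$. The choice $U=1$, $X=\alpha t/(1-t)$ gives the stationary iteration of~\cite{VK} with search direction $TAT(f-Ax^{(i)})$.

\subsection{A convergence criterion}

Let
\[
\chi(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}}
\]
be the chordal metric on $\mathbb{C}\cup\{\infty\}$. For $\lambda=\pm1$, define
\[
K=\begin{pmatrix}0&U\\-X&0\end{pmatrix},\qquad
S_\lambda=2(I-\lambda K)^{-1}-I=\frac1{1+XU}\begin{pmatrix}1-XU&2\lambda U\\-2\lambda X&1-XU\end{pmatrix}.
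\]
Since $\det S_\lambda=1$, its singular values are $\|S_\lambda\|$ and $\|S_\lambda\|^{-1}$. Computing the Frobenius norm gives
\[
\bigl(\|S_\lambda\|+\|S_\lambda\|^{-1}\bigr)^2=\frac{4(1+|X|^2)(1+|U|^2)}{|1+XU|^2}=\frac4{1-\chi(X,\overline U)^2}.
\]
Consequently,
\begin{equation}\label{eq:norm}
\log\|S_\lambda\|=\operatorname{artanh}\chi(X,\overline U),\qquad\text{while}\qquad\log\eta^{-1}=\operatorname{artanh}\varepsilon .
\end{equation}
The following criterion is a small-gain argument~\cite{Zames}. Such frequency-domain arguments are applied to inexact gradient methods in~\cite{LRP,Gannot}.

\begin{proposition}\label{prop:gain}
Let $R>1$, and let $U$ and $(1-t)X$ be analytic in the disc $|t|\le R$. Suppose that $XU$ has a pole at $t=1$ and that $1+XU$ has no zeros in the disc. If $\|S_{\pm1}\|\le\sigma<1/\eta$ on $|t|=R$, then for all admissible preconditioners iteration~\eqref{eq:filt} satisfies
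\[
\|x^*-x^{(n)}\|_H\le\frac{1+\sigma}{(R-1)(1-\sigma\eta)}\,R^{-n}\,\|x^*\|_H .
\]
\end{proposition}
\begin{proof}
Fix $n$ and replace the preconditioners of all iterations $i>n$ by $I$. This does not change $x^{(n)}$. Let $\mathbf z_i=(a_i,b_i)$, and let $\mathbf w_i$ be the corresponding pair of vectors to which the preconditioners are applied. Put $\mathbf p_i=\mathbf z_i+\mathbf w_i$ and $\mathbf d_i=\mathbf z_i-\mathbf w_i$. By Lemma~\ref{lem:cone}, $\|\mathbf d_i\|\le\eta\|\mathbf p_i\|$. Also $\mathbf d_i=0$ for $i>n$.

Form the generating series $\mathbf z(t)=\sum_i\mathbf z_it^i$, and similarly for the other sequences. In the eigenspace of $A$ with eigenvalue $\lambda$, scheme~\eqref{eq:filt} reads $\mathbf w=\lambda K\mathbf z+\mathbf f$, where $\mathbf f=(0,f/(1-t))$. The matrix $I-\lambda K(0)$ is invertible, so as formal power series
\begin{equation}\label{eq:loop}
\mathbf p=S_\lambda\mathbf d+(I+S_\lambda)\mathbf f .
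\end{equation}
The assumptions imply that $X$ has a simple pole at $1$ and that $U(1)\neq0$. Hence $S_\lambda$ is analytic in the disc. The second column of $I+S_\lambda$ is $2(\lambda U,1)^T/(1+XU)$, which vanishes at $t=1$. Since $\mathbf d$ is a polynomial, the right side of~\eqref{eq:loop} is analytic in $|t|\le R$.

Thus $\|\mathbf p\|_R^2=\sum_iR^{2i}\|\mathbf p_i\|^2$ is finite. Parseval's identity on $|t|=R$ gives
\[
\|\mathbf p\|_R\le\sigma\eta\,\|\mathbf p\|_R+\frac{1+\sigma}{R-1}\,\|f\| .
\]
Finally, $\|f\|=\|x^*\|$ and $\|x^*-x^{(n)}\|\le\|\mathbf w_n\|\le\|\mathbf p_n\|\le R^{-n}\|\mathbf p\|_R$.
\end{proof}

By~\eqref{eq:norm}, we need $X$ to travel from $0$ to $\infty$ while staying within chordal distance $\varepsilon$ of $\overline U$. We let $X$ and $U$ advance in turn, each overtaking the other. Every such move costs one stored vector.

\subsection{The moving average iteration}

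For an integer $s\ge2$ and a small $h>0$, put $\Delta=\pi/(2s)$, $\gamma_{-1}=0$, and $\gamma_j=\tan j\Delta$ for $0\le j<s$. Define
\[
\nu_j=h^{2j}\quad(1\le j\le s),\qquad c_j=\gamma_j-\gamma_{j-2}\quad(1\le j<s),\qquad c_s=s .
\]
Split $\{1,\dots,s\}$ into $J_x=\{s,s-2,\dots\}$ and $J_u=\{s-1,s-3,\dots\}$.

\medskip
\noindent\textbf{Algorithm 1} (moving average iteration, MAI($s$)). Set $y_1=\dots=y_s=0$ and repeat the following steps. The matrix $T$ may differ at each use.
\begin{enumerate}
\item Form the current approximation $x=\sum_{j\in J_x}c_jy_j$, and set $z\gets T(f-Ax)$.
\item For $j\in J_u$, set $y_j\gets(y_j+\nu_jz)/(1+\nu_j)$.
\item Set $z\gets TA\sum_{j\in J_u}c_jy_j$.
\item For $j\in J_x\setminus\{s\}$, set $y_j\gets(y_j+\nu_jz)/(1+\nu_j)$. Set $y_s\gets y_s+\nu_sz$.
\end{enumerate}

This is a flexible method with storage $s$, and it uses no inner products. Geometrically spaced first-order filters of this kind are familiar from the approximation of fractional-order operators~\cite{Oust}.

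\subsection{The convergence bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0>0$ with the following property. Let $s>m$, that is, $\kappa<\cot^2\frac{\pi}{4s}$, and let $0<h\le c_0(1-m/s)$. Then, for every $A$ and $f$ and all admissible preconditioners, the approximation after $i$ iterations of MAI($s$) satisfies
\[
\|x^*-x^{(i)}\|_H\le12\,s\,h^{-2s-2}\,\bigl(1+h^{2s+1}\bigr)^{-i}\,\|x^*\|_H .
\]
\end{theorem}
\begin{proof}
Since $m>1$, we have $s\ge2$. We take $c_0\le1/2$. Write $p=1-t$, and put $L_l=\nu_l/(\nu_l+p)$ for $l<s$ and $L_s=\nu_s/p$. Let $G_l=c_lL_l$ for $l\in J_u$ and $G_l=c_l\,tL_l$ for $l\in J_x$. Then MAI($s$) is scheme~\eqref{eq:filt} with
\[
U=\sum_{l\in J_u}G_l,\qquad X=\sum_{l\in J_x}G_l .
\]
Take $R=1+h\nu_s$. The poles $t=1+\nu_l$ lie outside the disc $|t|\le R$, and $U(1)=\gamma_{s-1}>0$. We claim that, if $c_0$ is small enough,
\begin{equation}\label{eq:chi}
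\chi(X,\overline U)\le\sin\Delta+C_0h/s\qquad\text{for }|t|\le R,\ t\ne1,
\end{equation}
with an absolute constant $C_0\ge1$.

Fix such a $t$. Then $\tilde p=p+h\nu_s$ has nonnegative real part. Let $j$ be the least index with $|p|\ge h\nu_j$, or let $j=s$ if there is none. Then
\begin{equation}\label{eq:sep}
|p|/\nu_l\le h^{j-l}\quad(l<j),\qquad \nu_l/|p|\le h^{l-j}\quad(l>j).
\end{equation}

\emph{Reference values.} Put $G_l^0=c_l$ for $l<j$ and $G_l^0=0$ for $l>j$. Put $G_j^0=c_j\nu_j/(\nu_j+\tilde p)$ if $j<s$, and $G_j^0=s\nu_s/p$ if $j=s$. Let $U^0$ and $X^0$ be the corresponding sums. They telescope: one equals $\gamma_{j-1}$ and the other equals $\gamma_{j-2}+G_j^0$.

Since $\chi(\tan\alpha,\tan\beta)=|\sin(\alpha-\beta)|$, the closed chordal ball of radius $\sin\Delta$ about $\gamma_{j-1}$ has a simple description. For $j<s$, it is the disc with diameter $[\tan(j-2)\Delta,\tan j\Delta]$. It contains $\gamma_{j-2}+G_j^0$, because $G_j^0$ lies in the disc with diameter $[0,c_j]$.

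For $j=s$, the ball is the half-plane $\re\zeta\ge\gamma_{s-2}$ together with $\infty$. It contains $\tilde X=\gamma_{s-2}+s\nu_s/\tilde p$. Since $0\le\gamma_{s-2}\le s$,
\[
\chi(X^0,\tilde X)\le\frac{s\nu_s\cdot h\nu_s}{|\gamma_{s-2}\,p+s\nu_s|\,|\gamma_{s-2}\,\tilde p+s\nu_s|}\le\frac{h}{s(1-h)}\le\frac{2h}s .
\]

Write $n_l=s-l+1$. In both cases, every point of the ball is within chordal distance $(n_j+1)\Delta\le\pi n_j/s$ of $\infty$. Therefore
\begin{equation}\label{eq:ref}
\chi(X^0,\overline{U^0})\le\sin\Delta+\frac{2h}s,\qquad
\sqrt{1+|X^0|^2},\ \sqrt{1+|U^0|^2}\ge\frac{s}{5n_j}.
\end{equation}

\emph{Deviations.} We have $tL_l=L_l-\nu_l(1-L_l)$ for $l<s$, $tL_s=L_s-\nu_s$, and $|t|\le2$. By~\eqref{eq:sep}, $|L_l-1|\le2h^{j-l}$ for $l<j$, and $|L_l|\le2h^{l-j}$ for $l>j$. If $j<s$, then $|L_j|\le2$ and $|L_j-\nu_j/(\nu_j+\tilde p)|\le2h$. Together these give
\[
|G_l-G_l^0|\le5c_l\,h^{\max(1,|l-j|)}\qquad(1\le l\le s).
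\]
For $l<s$, we have $c_l\le2\Delta/\cos^2l\Delta$ and $\cos l\Delta\ge(s-l)/s$. Also $n_j\le n_l(1+|l-j|)$. Hence, for all $l\le s$,
\[
c_l\le\frac{4\pi s}{n_l^2}\le\frac{4\pi s\,(1+|l-j|)^2}{n_j^2}.
\]
Summing over $l$ shows that $|X-X^0|$ and $|U-U^0|$ are at most $Chs/n_j^2$, with an absolute constant $C$. For small $c_0$, this is at most $s/(10n_j)$. The second part of~\eqref{eq:ref} then gives $\chi(X,X^0),\,\chi(U,U^0)\le50Ch/s$. The triangle inequality proves~\eqref{eq:chi}.

\emph{Conclusion.} Since $\Delta\le\pi/4$ and the sine is concave on $[\Delta,\pi/2]$,
\[
\varepsilon-\sin\Delta\ge(1-\sin\Delta)\Bigl(\frac1m-\frac1s\Bigr)\ge\frac{1-m/s}{4s}.
\]
For small $c_0$, the right side of~\eqref{eq:chi} is therefore at most $\min\{0.9,\ \varepsilon-h/s\}$. In particular $1+XU\ne0$ in the disc, since a zero would give $\chi(X,\overline U)=1$. By~\eqref{eq:norm}, Proposition~\ref{prop:gain} applies with $\sigma\le5$ and $1-\sigma\eta\ge1-e^{-h/s}\ge h/(2s)$. Since $R-1=h^{2s+1}$, the stated bound follows.
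\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the required storage.

\begin{corollary}\label{cor:storage}
Let $s_{\min}(\kappa)$ be the least storage of a flexible method that converges for all symmetric nonsingular systems and all admissible preconditioners. Then
\[
m-2\le s_{\min}(\kappa)\le m+1,\qquad\text{so}\qquad s_{\min}(\kappa)=\frac\pi4\sqrt{\kappa}+O(1).
\]
\end{corollary}

\subsection{MAI vs PSDI and PMINRES}

MAI(2) is the stationary iteration of~\cite{VK} with direction $TAT(f-Ax)$, except that the preconditioned residual is averaged. By Theorem~\ref{thm:upper}, it tolerates variable preconditioning for $\kappa<\cot^2(\pi/8)=3+2\sqrt2$. Each further vector extends this range.

The implementations of PSDI and PMINRES compared in~\cite{VK} store five and eight vectors. By Theorem~\ref{thm:lower}, no choice of coefficients makes a five-vector method convergent in the worst case for $\kappa\ge79$. The same is true of an eight-vector method for $\kappa\ge162$.

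\section{The optimal convergence factor}\label{sec:rate}

With $s=\lceil2m\rceil$ and $h=c_0/2$, Theorem~\ref{thm:upper} requires $\exp(O(\sqrt{\kappa}))$ iterations per digit. We now show that exponential cost is unavoidable even with unlimited storage, and we find the exact factor. Define
\begin{equation}\label{eq:rho}
\rho=\prod_{j=0}^\infty\Bigl(\frac{1-\vartheta^{2j+1}}{1+\vartheta^{2j+1}}\Bigr)^2,\qquad
\vartheta=\exp\Bigl(-\frac{\pi^2}{2\log(1/\eta)}\Bigr).
\end{equation}
Since $1/\log(1/\eta)=\sqrt{\kappa}/2+O(\kappa^{-1/2})$, we have
\[
1-\rho=(4+o(1))\,e^{-\pi^2\sqrt{\kappa}/4}\qquad(\kappa\to\infty).
\]

\begin{theorem}\label{thm:rate}
(i) Suppose that $A$ has at least $2n+2$ eigenvalues of each sign. Then there is $f\ne0$ such that, for every flexible method, some admissible $T_1,\dots,T_n$ give $\|x^*-x_n\|_H\ge\rho^n\|x^*\|_H$.

(ii) For every $\rho'\in(\rho,1)$, there are a scheme~\eqref{eq:filt} and a constant $C$, both depending only on $\kappa$ and $\rho'$, with the following property. For all $A$, $f$ and admissible preconditioners, the error after $n$ preconditioner applications has $H$-norm at most $C(\rho')^n\|x^*\|_H$.
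\end{theorem}

The proof replaces the two intervals of PMINRES theory by the two discs that have these intervals as diameters. The passage from a set to a convergence factor through its Green function is classical~\cite{DTT}; see~\cite{CEMMU} for recent lower bounds obtained in this way.

\begin{proof}
Let $\mathcal D=\{\zeta:|\zeta-1|\le\eta|\zeta+1|\}$, which is the disc with diameter $[\kappa^{-1/2},\kappa^{1/2}]$. Let $\Omega=\mathcal D\cup(-\mathcal D)$, and let $g$ be the Green function of the complement of $\Omega$ with pole at $\infty$.

We first compute $g(0)$. The map $\zeta\mapsto(\zeta-1)/(\zeta+1)$ takes the complement of $\Omega$ onto the annulus $\eta<|w|<1/\eta$. It sends $\infty$ to $1$ and $0$ to $-1$. Through $w=e^v$, the annulus is covered by the strip $|\re v|<a$, where $a=\log(1/\eta)$. The Green function of the strip with pole at $0$ is $-\log|\tan(\pi v/(4a))|$. Summing it over the preimages $v=(2j+1)\pi i$, $j\in\mathbb{Z}$, of $-1$ gives
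\[
g(0)=2\sum_{j=0}^\infty\log\coth\frac{(2j+1)\pi^2}{4a}=-\log\rho .
\]

(i) Let $\mathcal P$ be the set of real polynomials of degree at most $n$ with $p(0)=1$. The Bernstein--Walsh inequality $|p(0)|\le e^{ng(0)}\max_\Omega|p|$, see~\cite[Theorem~5.5.7]{Ransford}, gives $\max_\Omega|p|\ge\rho^n$ on $\mathcal P$.

Let $p_*$ minimize the convex function $\max_\Omega|p|^2$ on the $n$-dimensional affine space $\mathcal P$. At $p_*$, zero is a convex combination of the gradients of $p\mapsto|p(\zeta)|^2$ at points $\zeta$ where the maximum is attained. By Carath\'eodory's theorem, $n+1$ points $\zeta_l\in\Omega$ with weights $\mu_l$ suffice. Thus $p_*$ also minimizes $\sum_l\mu_l|p(\zeta_l)|^2$, and
\begin{equation}\label{eq:sig}
\sum_l\mu_l\,|p(\zeta_l)|^2\ge\rho^{2n}\qquad\text{for all }p\in\mathcal P .
\end{equation}

Write $\zeta_l=\lambda_lt_l$, with $\lambda_l=\pm1$ and $t_l\in\mathcal D$. Choose mutually orthogonal planes, the $l$th lying in the $\lambda_l$-eigenspace of $A$, and identify each with $\mathbb{C}$. Let $N$ act as multiplication by $t_l$ on the $l$th plane, and as the identity on the orthogonal complement of the planes. Let $x^*$ be a unit vector whose component in the $l$th plane has norm $\sqrt{\mu_l}$, and let $f=Ax^*$.

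For every $w$ we have $\|Nw-w\|\le\eta\|Nw+w\|$. By Lemma~\ref{lem:cone}, we can choose admissible $T_k$ with $T_kw_k=Nw_k$ at every step. Since $N$ commutes with $A$, induction in~\eqref{eq:flex} shows that $x^*-x_n=p(AN)x^*$ for some $p\in\mathcal P$. The squared norm of this vector is the left side of~\eqref{eq:sig}.

(ii) Squaring is injective on $\mathcal D$, so $E=\{-\zeta^2:\zeta\in\mathcal D\}$ is a closed Jordan domain, symmetric about the real axis. The Green function of its complement satisfies $g_E(-\zeta^2)=2g(\zeta)$. Hence there is a conformal map $P$ of the disc $|t|<\rho^{-2}$ onto the complement of $E$ in the sphere, with $P(0)=0$ and $P(1)=\infty$. By uniqueness, its Taylor coefficients are real.

Let $R=(\rho')^{-2}$ and
\[
B(t)=\frac{t\,(R^2-t)}{R^2\,(1-t)},
\]
so that $|B|=1$ on $|t|=R$. The function $P/B$ is analytic and has no zeros in $|t|\le R$. Choose the sign that makes $\pm P/B$ positive at $0$, and set
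\[
U=(\pm P/B)^{1/2},\qquad X=P/U=\pm BU .
\]
Then $XU=P$ has a pole at $1$, and $1+XU\ne0$ because $-1\in E$.

On $|t|=R$ we have $|X|=|U|$, so $K$ and $S_\lambda$ are normal matrices. The eigenvalues of $S_\lambda$ are $(1\pm\zeta)/(1\mp\zeta)$, where $\zeta^2=-P$. Since $P\notin E$, neither $\zeta$ nor $-\zeta$ lies in $\mathcal D$, so both eigenvalues have modulus less than $1/\eta$. By compactness of the circle, Proposition~\ref{prop:gain} applies. It gives the factor $R^{-1}=(\rho')^2$ for every two preconditioner applications.
\end{proof}

\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates the formulas above; it does not report experiments. The last three columns give the asymptotic worst-case number of preconditioner applications per decimal digit. For PSD on an SPD system, the factor is $(\kappa-1)/(\kappa+1)$ per application. For PMINRES with a fixed admissible preconditioner, the standard bound has the same factor per two applications.

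\begin{table}[htbp]
\centering\small
\begin{tabular}{rcrrr}
 & & SPD, & Indefinite, & Indefinite,\\
$\kappa$ & $s_{\min}(\kappa)$ & variable $T$ & fixed $T$ & variable $T$\\
\hline
$4$ & $1$--$2$ & $4.5$ & $9.0$ & $51$\\
$9$ & $1$--$3$ & $10$ & $21$ & $711$\\
$25$ & $2$--$4$ & $29$ & $58$ & $1.1\cdot10^{5}$\\
$100$ & $6$--$8$ & $115$ & $230$ & $2.8\cdot10^{10}$\\
$400$ & $14$--$16$ & $461$ & $921$ & $1.5\cdot10^{21}$
\end{tabular}
\caption{Storage from Corollary~\ref{cor:storage}, and dimension-independent cost per digit. The last column is $\log10/\log(1/\rho)$, with $\rho$ from~\eqref{eq:rho}.}\label{tab}
\end{table}

The two lower bounds differ in scope. The counts in the last column are forced only in dimensions larger than the number of steps. The stagnation in Theorem~\ref{thm:lower} lasts forever already in dimension $2s+4$.

\section{Conclusions}\label{sec:concl}

For symmetric indefinite systems, no flexible method of fixed storage tolerates all admissible variable preconditioners for every $\kappa$. The required storage is $\frac\pi4\sqrt{\kappa}+O(1)$, and the moving average iteration attains it. With unlimited storage, the number~\eqref{eq:rho} takes the place of the PSD factor $(\kappa-1)/(\kappa+1)$.

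These are worst-case statements about methods of the form~\eqref{eq:flex}. They do not rule out faster convergence for structured or mildly varying preconditioners. Corollary~\ref{cor:storage} leaves an additive gap of at most three vectors, and the exact value of $s_{\min}(\kappa)$ remains open.

\end{document}
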